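# Why do Odds Bound Odds? A Short Proof of the Chan–Darwiche Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche showed that when a parameter of a binary variable in a belief network is changed, the log-odds of a query move no further than the log-odds of the parameter, provided these log-odds are finite. The result was first proved by bounding a derivative and integrating, and later by comparing the old and new distributions one instantiation at a time. In this paper, we give a proof that does neither. The bound says that the product of the parameter odds and the query odds never falls as the parameter rises. This is visible at once when the product is written as a suitable fraction, whose numerator cannot fall and whose denominator cannot rise. The same fraction tells us exactly when the bound is attained.

## 1 Introduction

The parameters of a belief network [8] are seldom known exactly, so one would like to know how far a query can move when a parameter is revised. Chan and Darwiche [3, Theorem 3.3] gave an answer that does not depend on the network. If the odds of a parameter of a binary variable are multiplied by $k \geq 1$, then the odds of a query are multiplied by a factor between $1/k$ and $k$. Here and below, the odds are assumed to be positive and finite.¹

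We know of three earlier treatments of this result. The original proof [3, 4] starts from a formula for the derivative of a query, bounds it through a chain of estimates, and integrates. Chan and Darwiche then introduced a distance between distributions [5], which gives the simplest earlier proof that we know of. Finally, Renooij and van der Gaag [9] interpreted the bound as a pair of hyperbolas that enclose the graph of the query against the parameter. Our proof is closest in spirit to this last work. It rests on a pattern that is easy to see in an example.

**Example 1.1** *Take the fire alarm network, with the tables given in [4]. Let $y$ be tampering, and let $\mathbf e$ be a report of an evacuation with no smoke. We vary the probability of a false report, $Pr(x \mid \mathbf u) = Pr(report \mid \overline{leaving})$:*

| $Pr(x \mid \mathbf u)$ | $Pr(y \mid \mathbf e)$ | $O(x \mid \mathbf u)\,O(y \mid \mathbf e)$ | $O(x \mid \mathbf u)\,O(\overline y \mid \mathbf e)$ |
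|---|---|---|---|
| .005 | .64 | .0089 | .0028 |
| .010 | .50 | .0101 | .0101 |
| .020 | .35 | .0110 | .0379 |

*The query drops sharply. Its odds, however, do not drop fast enough to offset the growth in the parameter odds, and both products rise.*

We show that such products can never fall, and that this is all there is to the bound. We obtain:

- Theorem 2.1, which is the bound of Chan and Darwiche under their own assumptions.
- Corollary 3.1, which identifies the cases in which that bound is attained.
- Corollaries 3.2 and 3.3, which recover the derivative bounds of [3] and the distance bound of [5]. These served as tools in the earlier proofs, and here they are consequences.

Section 2 states the theorem and the identity behind it, and Section 3 draws the consequences. Section 4 compares the proof with its predecessors, and Section 5 concludes. Complete proofs appear in Appendix A. They use no earlier result on belief networks.

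---
¹ We follow the notation of [3]. Variable $X$ has parents $\mathbf U$, and $\theta_{x|\mathbf u}$ is the entry of its conditional probability table (CPT) for value $x$ and parent instantiation $\mathbf u$. The evidence is $\mathbf e$. The query variable $Y$ may be multivalued, and $\overline y$ is the event $Y \neq y$. Odds are written $O(y \mid \mathbf e) = Pr(y \mid \mathbf e)/Pr(\overline y \mid \mathbf e)$ and $O(x \mid \mathbf u) = \theta_{x|\mathbf u}/(1-\theta_{x|\mathbf u})$.

## 2 The bounding of query odds

A belief network assigns to each complete instantiation of its variables a product of parameters, one from each CPT. The probability of an event is a sum of such products.

Fix a binary variable $X$ and a parent instantiation $\mathbf u$. As in [3], a meta parameter $\tau$ sets $\theta_{x|\mathbf u} = \tau$ and $\theta_{\overline x|\mathbf u} = 1-\tau$, while all other parameters stay fixed. Primes mark quantities computed after $\tau$ is changed to $\tau'$.

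**Theorem 2.1 (Chan and Darwiche [3])** *Let $0 < \tau, \tau' < 1$, and suppose that $Pr(\mathbf e) > 0$ and $0 < Pr(y \mid \mathbf e) < 1$.*² *If $\tau' \geq \tau$, then:*

$$\frac{O(x \mid \mathbf u)}{O'(x \mid \mathbf u)} \leq \frac{O'(y \mid \mathbf e)}{O(y \mid \mathbf e)} \leq \frac{O'(x \mid \mathbf u)}{O(x \mid \mathbf u)}. \tag{1}$$

*If $\tau' \leq \tau$, both inequalities are reversed. In either case:*

$$|\ln O'(y \mid \mathbf e) - \ln O(y \mid \mathbf e)| \leq |\ln O'(x \mid \mathbf u) - \ln O(x \mid \mathbf u)|. \tag{2}$$

The network may have any structure, and its other parameters may include zeros and ones.

The proof consists of one identity. With $s = O(x \mid \mathbf u)$, we have:

$$O(x \mid \mathbf u)\,O(y \mid \mathbf e) = \frac{as+b}{c+d/s},$$

for constants $a, b, c, d \geq 0$. The right side is plainly nondecreasing in $s$, and this is the left half of Inequality 1. The right half is the same statement about $\overline y$.

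The identity is a rewriting of the familiar fact that joint probabilities are linear in a parameter [2, 6]. We include the reason for that fact in the proof, since it takes one sentence.

---
² The condition on the parameter is that of [3, footnote 5]. The conditions on the query are needed for the ratio of odds to be defined. If $Pr(y \mid \mathbf e)$ is 0 or 1, then Equation 3 in Appendix A shows that it keeps this value for every $\tau'$ in $(0,1)$.

## 3 The consequences of the identity

The fraction above is strictly increasing unless $a = d = 0$. This settles when the bound is attained.

**Corollary 3.1** *Under the assumptions of Theorem 2.1, let $\tau' \neq \tau$. Then:*

$$\frac{O'(y \mid \mathbf e)}{O(y \mid \mathbf e)} = \frac{O'(x \mid \mathbf u)}{O(x \mid \mathbf u)} \quad \text{iff} \quad Pr(x, \mathbf u \mid y, \mathbf e) = Pr(\overline x, \mathbf u \mid \overline y, \mathbf e) = 1.$$

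*The other bound in Inequality 1 is attained iff this condition holds with $y$ and $\overline y$ exchanged.*

That is, the bound is attained exactly when, given the evidence, $\mathbf u$ is certain and $y$ is equivalent to $x$ or to $\overline x$. This accounts for both tight cases in [3]. In one, $X$ is a root and $Y = X$. In the other, $X$ and $Y$ are roots and the evidence says that they agree.

The two infinitesimal bounds of [3] follow by taking a limit.

**Corollary 3.2 ([3, Theorems 3.1 and 3.2])** *If $0 < \tau < 1$ and $Pr(\mathbf e) > 0$, then:*

$$\left|\frac{\partial Pr(y \mid \mathbf e)}{\partial \tau}\right| \leq \frac{Pr(y \mid \mathbf e)\,(1-Pr(y \mid \mathbf e))}{\tau(1-\tau)}.$$

*If also $\tau \leq .5$, the right side is at most $2\,Pr(y \mid \mathbf e)/\tau$.*

The short proof costs no generality. It applies word for word to a multivalued $X$ whose other values share the mass $1-\tau$ in fixed proportions, a case treated in [5, 9]. It also yields the bound for two distributions that need not come from a network.

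**Corollary 3.3 ([5])** *Let $Pr$ and $Pr'$ be distributions with the same finite support, and let $m$ and $M$ be the least and greatest values of $Pr'(\omega)/Pr(\omega)$ on that support. For events $\alpha, \beta$ with $Pr(\beta) > 0$ and $0 < Pr(\alpha \mid \beta) < 1$:*

$$\frac{m}{M} \leq \frac{O'(\alpha \mid \beta)}{O(\alpha \mid \beta)} \leq \frac{M}{m}.$$

The quantity $\ln(M/m)$ is the distance of [5]. We include this corollary only to show the reach of the identity. Our claim of a simpler proof concerns Theorem 2.1.

## 4 Steps that are (not) needed

We now set the proof beside the earlier ones.

The original proof [3, 4] needs a closed form for the derivative of a conditional probability, a chain of estimates on that form, and the integration of a differential inequality. None of these steps appears in our proof.

The distance argument [5] is the more demanding comparison. It combines Corollary 3.3 with a result that reduces the distance between two networks to the distance between their changed parameters. Even if we remove the general theory and keep only what Theorem 2.1 requires, the following steps remain, say for $\tau' \geq \tau$:

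1. Set aside the complete instantiations of probability zero, and sort the others into three classes, on which $Pr'(\omega)/Pr(\omega)$ equals $(1-\tau')/(1-\tau)$, $1$, and $\tau'/\tau$.
2. Order these three numbers to find the least, $m$, and the greatest, $M$.
3. Sum the inequalities $m\,Pr(\omega) \leq Pr'(\omega) \leq M\,Pr(\omega)$ over the events $y, \mathbf e$ and $\overline y, \mathbf e$.
4. Divide the resulting four inequalities in pairs, and identify $M/m$ with the ratio of the parameter odds.

Our proof never compares the old and new probabilities of an instantiation. It therefore has no classes to distinguish, no zero terms to set aside, no extremes to find, and no inequalities to sum. It proceeds by equalities up to a single fraction, whose monotonicity is read off. The saving is naturally smaller than the one over the original proof, as the distance argument is already short. The two arguments are also related. Our numerator is $Pr(y, \mathbf e)/(1-\tau)$ and our denominator is $Pr(\overline y, \mathbf e)/\tau$, so their monotonicity expresses the inequalities that Steps 1–3 produce. The simplification is that, in the variable $s$, these need no derivation.

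Renooij and van der Gaag [9, Proposition 3.1] start, as we do, from a quotient of linear functions. Their proof opens with the statement that this quotient is enclosed by two extreme hyperbolas, and then computes the constants of those hyperbolas. The enclosure is what Theorem 2.1 asserts. Their hyperbolas are level curves of the two products in Example 1.1, so our identity supplies a direct reason for it.

Finally, the underlying fact about real functions is classical. Maps $s \mapsto (as+b)/(cs+d)$ with nonnegative coefficients do not expand logarithmic distances, as is known from Birkhoff's work on Hilbert's projective metric [1, 7]. Expressing a Lipschitz bound as a pair of monotonicity statements is also a standard device. We claim neither idea as new. Our contribution is to reduce the proof of Theorem 2.1 to one fraction in which the monotonicity is evident.

## 5 Conclusion

We gave a short, self-contained proof of the Chan–Darwiche bound under its original assumptions. The proof writes the product of the parameter odds and the query odds as a nondecreasing numerator over a nonincreasing denominator. It needs neither calculus nor a distance between distributions, and it also determines when the bound is attained.

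## A Proofs

**Theorem 2.1**

The probability of a complete instantiation has just one factor from the CPT of $X$, so the probability of any event is a polynomial of degree at most one in $\tau$. Hence:

$$Pr(y, \mathbf e) = a\tau + b(1-\tau), \qquad Pr(\overline y, \mathbf e) = c\tau + d(1-\tau), \tag{3}$$

where $a, c \geq 0$ are the values at $\tau = 1$ and $b, d \geq 0$ are the values at $\tau = 0$. By assumption neither expression is identically zero, so both are positive on $(0,1)$. With $s = \tau/(1-\tau) = O(x \mid \mathbf u)$:

$$s\,O(y \mid \mathbf e) = s\,\frac{as+b}{cs+d} = \frac{as+b}{c+d/s}. \tag{4}$$

As $s$ rises, the last numerator cannot fall and the last denominator cannot rise. So $s\,O(y \mid \mathbf e)$ is nondecreasing in $s$, and hence in $\tau$. Exchanging $y$ and $\overline y$, so is $s/O(y \mid \mathbf e)$. For $\tau' \geq \tau$, this says:

$$s\,O(y \mid \mathbf e) \leq s'\,O'(y \mid \mathbf e), \qquad \frac{s}{O(y \mid \mathbf e)} \leq \frac{s'}{O'(y \mid \mathbf e)},$$

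which is Inequality 1. For $\tau' \leq \tau$, it says the reverse. Taking logarithms gives Inequality 2. $\square$

**Corollary 3.1**

The stated equality means that $s/O(y \mid \mathbf e) = (cs+d)/(a+b/s)$ takes the same value at $s$ and at $s' \neq s$. This function is constant if $b = c = 0$, and is strictly increasing otherwise. So the equality holds iff $b = c = 0$.

Among the complete instantiations of positive probability, setting $\tau$ to 0 eliminates exactly those that contain $x, \mathbf u$. Therefore, $b = 0$ iff $Pr(x, \mathbf u \mid y, \mathbf e) = 1$. Likewise, setting $\tau$ to 1 shows that $c = 0$ iff $Pr(\overline x, \mathbf u \mid \overline y, \mathbf e) = 1$. Exchanging $y$ and $\overline y$ inverts the query odds and gives the second claim. $\square$

**Corollary 3.2**

Write $q = Pr(y \mid \mathbf e)$. By Equation 3, $q$ is a differentiable function of $\tau$ on $(0,1)$. If $q$ is 0 or 1, it is constant and both sides vanish. Otherwise, divide Inequality 2 by $|\tau'-\tau|$ and let $\tau' \to \tau$. Since the derivative of $\ln(t/(1-t))$ is $1/(t(1-t))$, we get:

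$$\frac{1}{q(1-q)}\left|\frac{\partial q}{\partial \tau}\right| \leq \frac{1}{\tau(1-\tau)}.$$

The last claim holds because $(1-q)/(1-\tau) \leq 2$ when $\tau \leq .5$. $\square$

**Corollary 3.3**

If $m = M$, the distributions are equal and there is nothing to prove. Otherwise, we use a standard construction for the projective metric [7]. The measures $Q_1 = Pr' - m\,Pr$ and $Q_0 = M\,Pr - Pr'$ are nonnegative, and:

$$Q_1 + Q_0 = (M-m)\,Pr, \qquad \frac{M}{m}\,Q_1 + Q_0 = \left(\frac{M}{m}-1\right)Pr'.$$

Let $a, b$ be the masses that $Q_1, Q_0$ give to the event $\alpha, \beta$, and let $c, d$ be the masses they give to $\overline\alpha, \beta$. The first equation shows that $a+b > 0$ and $c+d > 0$. The function $R(s) = (as+b)/(cs+d)$ then satisfies $R(1) = O(\alpha \mid \beta)$ and $R(M/m) = O'(\alpha \mid \beta)$. As in Equation 4, both $sR(s)$ and $s/R(s)$ are nondecreasing for $s > 0$. Comparing their values at $s = 1$ and $s = M/m$ gives the two inequalities. $\square$
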